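\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hm}{\mathcal{H}^1}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\ub}{\bar{u}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Edge Preservation in Total Variation Image Reconstruction\\
from Random Cosine and Fourier Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation (TV) regularization is used in compressive imaging because it is
believed to preserve edges. We prove a precise form of this belief for the
continuous TV regularized least-squares model. The data are the mean and a random
subset of the cosine or Fourier coefficients, taken at any fixed positive sampling
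ratio. Almost surely, the following holds for all bounded images of bounded
variation, up to sets of zero length. For every regularization weight, and for
every noise with continuous back-projection, each edge of a minimizer is an edge of
the original image, with the same sign and no larger contrast. For noise-free data
and vanishing regularization, the jumps of the minimizers converge in norm to
exactly those jumps of the original that lie on countably many $C^2$ curves. No
sparsity or source condition is assumed. If frequency $k$ is sampled with
probability $|k|^{-\alpha}$ and the fidelity term is weighted accordingly, these
conclusions hold if and only if $\alpha<1$. For the discrete periodic model with
noise-free Fourier data at a fixed ratio, we show that in any closed edge-free
region of an $n\times n$ image, false edges of any fixed contrast occupy $o(n)$
pixels.
\end{abstract}

\begin{keywords}
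Total variation, image reconstruction, compressive sensing, jump set, restricted
isometry, Sidon set
\end{keywords}

\begin{AMS}
68U10, 94A08, 94A20, 49N60, 49Q20, 42A61
\end{AMS}

\section{Introduction}
Many imaging devices record only a fraction of the transform coefficients of a
scene. Let $\ub\in\R^{n^2}$ be an $n\times n$ image, $A$ an encoding matrix with
fewer rows than columns, and $f=A\ub+\omega$ the data, where $\omega$ is noise. A
standard way to estimate $\ub$ is to solve
\begin{equation}\label{dtv}
\min_u\ \sum\nolimits_i\|D_iu\|+\frac{\mu}{2}\|Au-f\|^2 ,
\end{equation}
where $D_iu\in\R^2$ is the discrete gradient at pixel $i$ and $\mu>0$. This is the
TV/L$^2$ model. For $A=I$ it is the denoising model of Rudin, Osher and Fatemi
\cite{ROF}.

Xiao and Yang \cite{XY} gave fast algorithms for \eqref{dtv} with random encoders.
Their reason for choosing TV is that it preserves edges. In their large
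experiments, $A$ consists of $30\%$ of the rows of a discrete cosine transform
(DCT), drawn uniformly at random, and most test images are photographs or brain
scans. Such images do not have sparse gradients. A uniformly subsampled
two-dimensional DCT also misses most of the lowest frequencies, so some very smooth
images produce no data at all. Hence one cannot hope to reconstruct every image.
This paper asks whether the edges are nevertheless right, and how sparse the
sampling may become before they are not.

\subsection{Compressive sensing --- recovery guarantees}
Cand\`es, Romberg and Tao \cite{CRT} showed that TV minimization recovers images
with sparse gradient from random Fourier samples. Stable recovery was proved by
Needell and Ward \cite{NW}. It was extended to Fourier sampling by Krahmer and Ward
\cite{KW}, Poon \cite{Poon}, and Adcock, Dexter and Xu \cite{ADX}. Gaussian
projections are treated in \cite{CX}. In the continuous setting, Siegel
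\cite{Siegel} obtained nearly optimal $L^p$ rates for Fourier sampling of Besov
classes.

These results bound a norm of the error, or of its discrete gradient. They are
informative when that error is small. They do not locate the edges of a solution
whose bias is of order one, which is the case for a fixed weight in the continuous
model. Exact recovery of an edge set is known for special classes, such as
piecewise constant images whose edges are zeros of a trigonometric polynomial
\cite{OJ}.

\subsection{Some existing results on the edges of TV/L$^2$ solutions}
For denoising, the basic theorem is due to Caselles, Chambolle and Novaga
\cite{CCN}: the jump set of the solution is contained in that of the data, and
jumps do not grow. Valkonen \cite{Val} and Chambolle and {\L}asica \cite{CL}
extended it to other regularizers by means of inner variations. In these theorems
the fidelity term is the integral of a pointwise function of $u-f$, so the whole
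image is observed.

For general operators the inclusion is false. For example, with finitely many
measurements the continuous model has a piecewise constant solution whatever the
original image \cite{BC}. What is known is convergence of level lines under a
source condition \cite{CDPP,IMS}, and stability of finitely many shapes under a
nondegeneracy condition \cite{DDP}. Those results allow edges to move. We know of
no earlier jump inclusion theorem for a compressive sensing encoder.

\subsection{Contributions}
We study the continuous form of \eqref{dtv} with randomly selected cosine or
Fourier coefficients. Suppose that the mean is measured and that the sampling ratio
is any fixed positive number. More generally, the sampling density may decay as
fast as $|k|^{-1}\log^7|k|$, if the fidelity term is weighted by its inverse. We
prove that the following statements hold on a single event of probability one, for
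all bounded images of bounded variation and up to sets of zero length.
\begin{enumerate}
\item The samples determine all edges and their contrasts.
\item TV/L$^2$ creates no edge, reverses none and amplifies none. This holds for
every $\mu$ and every noise with continuous back-projection.
\item For noise-free data, as $\mu\to\infty$, TV/L$^2$ restores the full contrast
of the edges that lie on $C^2$ curves. All other edges are absent from the solution
for every finite $\mu$.
\end{enumerate}
We have not found the third statement in the literature even for denoising.

We then show that $|k|^{-1}$ is the critical density. For power laws
$|k|^{-\alpha}$, each of the three statements holds precisely when $\alpha<1$. For
the weaker property that no edge of a prescribed image can be lost, we give a
necessary and sufficient condition among all radially nonincreasing densities.
Finally, we deduce a pixel-level form of the second statement for \eqref{dtv}, with
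periodic differences and noise-free Fourier data at a fixed ratio.

The main idea concerns the aliasing term $(A^*A-I)v$, which is often described as
noise-like interference \cite{LDP}. We prove that for all bounded $v$ of bounded
variation simultaneously, it is the sum of a continuous function and a $W^{1,1}$
function. Thus it has no edges, although it need not be small. Since this holds for
all $v$, it applies to the reconstruction error, which depends on $A$.

\subsection{Notation and organization}
Images are real functions on $\T=(\R/\Z)^2$, and
$\hat u(k)=\int u(x)e^{-2\pi ik\cdot x}dx$. We write $\|\cdot\|_q$ for the $L^q$ or
$\ell^q$ norm, $\|\cdot\|$ for the $\ell^2$ norm, and $C^0$ for the continuous
functions. On $BV=BV(\T)\subset L^2$ we set $\TV(u)=|Du|(\T)$,
$\|u\|_{BV}=\|u\|_1+\TV(u)$ and $\Per(E)=\TV(1_E)$. The reduced boundary of $E$ is
$\partial^*E$, and $\Hm$ is length.

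On a rectifiable set with normal $\nu$, a function $u\in BV+C^0$ has one-sided
traces $u^\pm$ at $\Hm$-almost every point. We put $[u]=u^+-u^-$. The \emph{edges}
of $u\in BV$ are its jump set $J_u$. The measure
$$
D^ju=[u]\,\nu\,\Hm\llcorner J_u
$$
records their position, sign and contrast. Continuous functions and $W^{1,1}$
functions have $[u]=0$ almost everywhere. We refer to \cite{AFP} for these facts,
for the coarea formula and for slicing. Constants $C$ may change from line to line.

Section \ref{sec:main} states the results for the continuous model, and Section
\ref{sec:discrete} treats the discrete model. Section \ref{sec:conclusion} lists
what remains open. The proofs are in the appendices.

\section{Main results}\label{sec:main}
Partition $\Z^2$ into \emph{orbits}. These are the sets $\{k,-k\}$ for the Fourier
encoder and the sets $\{(\pm k_1,\pm k_2)\}$ for the cosine encoder. Let
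$p:[0,\infty)\to(0,1]$ be nonincreasing, with $p(0)=1$. Select the orbit of $k$
with probability $p(|k|)$, independently of the other orbits, and let $\Lambda$ be
the union of the selected orbits. Define
$$
Au=\big(p(|k|)^{-1/2}\,\hat u(k)\big)_{k\in\Lambda}.
$$
The weights are the usual density compensation \cite{KW}. Data lie in the real
Hilbert space of sequences $f\in\ell^2(\Lambda)$ with $f_{-k}=\overline{f_k}$. The
continuous TV/L$^2$ model is
\begin{equation}\label{tv}
\min_{u\in BV}\ \TV(u)+\frac{\mu}{2}\|Au-f\|^2 .
\end{equation}
Minimizers exist by compactness and Fatou's lemma, because $0\in\Lambda$. We do not
assume that they are unique.

\emph{Uniform sampling at ratio $\delta$} means that $p(r)=\delta$ for all $r>0$.
The weights then only rescale $\mu$, since a minimizer always fits the coefficient
$k=0$ exactly. The case $\delta=1$ is denoising.

For the cosine encoder, we identify an image on the square $(0,\frac12)^2$ with its
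extension that is even in each variable. Its Fourier coefficients are then its
cosine coefficients, and the extension multiplies TV by four. For even data,
averaging over reflections does not increase the objective. So every solution of
the problem on the square also solves \eqref{tv}, and the results below apply to
it.

\subsection{Edges of TV/L$^2$ solutions}
The first three theorems use the following condition on the density.

\begin{assumption}\label{ass}
$\sum_{j\ge1}j^2\,\big(2^jp(2^j)\big)^{-1/2}<\infty$.
\end{assumption}

It holds for uniform sampling at every ratio $\delta>0$. It also holds whenever
$p(r)\ge r^{-1}\log^7r$ for large $r$.

We say that a noise $\omega\in\ell^2(\Lambda)$ has \emph{continuous
back-projection} if $\sum_{k\in\Lambda}p(|k|)^{-1/2}\omega_ke^{2\pi ik\cdot x}$ is
the Fourier series of a continuous function, denoted by $A^*\omega$. Its size is
not restricted. In particular, any finite number of samples may be corrupted
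arbitrarily.

\begin{theorem}\label{thm:determine}
Under Assumption \ref{ass}, almost surely, any $u,\ub\in BV$ with $Au=A\ub$ satisfy
$D^ju=D^j\ub$.
\end{theorem}

\begin{theorem}\label{thm:include}
Under Assumption \ref{ass}, the following holds almost surely. Let
$\ub\in BV\cap L^\infty$, $\mu>0$ and $f=A\ub+\omega$, where $\omega$ has
continuous back-projection. Then every minimizer $u$ of \eqref{tv} is bounded, and
$$
D^ju=\theta\,D^j\ub\qquad\text{for a Borel function } 0\le\theta\le1 .
$$
In particular, $\Hm(J_u\setminus J_{\ub})=0$. Moreover, $\Hm$-almost all of $J_u$
is covered by countably many $C^2$ arcs.
\end{theorem}

It remains to say which edges survive. Among all countable unions of $C^2$ arcs,
choose one of maximal $|D^j\ub|$-measure, and let $J^{\rm reg}_{\ub}$ be its
intersection with $J_{\ub}$. The rest of $J_{\ub}$ meets every $C^2$ arc in a set
of zero length. By Theorem \ref{thm:include}, $\theta$ vanishes almost everywhere
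on this rest. For an image with piecewise $C^2$ edges, $J^{\rm reg}_{\ub}$ is the
whole jump set up to a null set.

\begin{theorem}\label{thm:retain}
Under Assumption \ref{ass}, the following holds almost surely. Let
$\ub\in BV\cap L^\infty$ and $f=A\ub$, and for each $\mu$ let $u_\mu$ be any
minimizer of \eqref{tv}. Then
$$
\lim_{\mu\to\infty}\big|D^ju_\mu-D^j\ub\llcorner J^{\rm reg}_{\ub}\big|(\T)=0 .
$$
\end{theorem}

The convergence is in the norm of measures, so the contrast is restored on the true
curves themselves. The theorem does not say that $u_\mu\to\ub$. That is false in
general, because adding an unsampled cosine to $\ub$ leaves the data unchanged.
Appendix \ref{app:A} contains the proofs of the three theorems.

\subsection{The critical sampling density}
We now drop Assumption \ref{ass}. For an integer $r\ge2$, let
$$
\Sigma(r)=p(1)+p(2)+\cdots+p(r).
$$
This is the expected number of samples among the first $r$ frequencies on a
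coordinate axis.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(a)] Suppose that $\Sigma(r)/\log r$ is unbounded, and fix $\ub\in BV$.
Almost surely, every $u\in BV$ with $Au=A\ub$ satisfies
$Du\llcorner J_{\ub}=D^j\ub$. That is, $u$ has all the edges of $\ub$, with the
same contrast.
\item[(b)] Suppose that $\Sigma(r)/\log r$ is bounded, and let
$u^*(x)=\operatorname{sgn}\cos2\pi x_1$. Almost surely, there is a continuous even
$w\in BV$ with $Aw=Au^*$. If moreover $(1,0)\in\Lambda$, then for every $\mu>0$
there is a continuous even $\ub\in BV$ such that $u^*$ is the unique minimizer of
\eqref{tv} with $f=A\ub$.
\end{enumerate}
\end{theorem}

In (a) the exceptional event depends on $\ub$, and additional edges of $u$ are not
excluded. For power laws, all the thresholds coincide.

\begin{corollary}\label{cor:power}
Let $p(r)=\min\{1,r^{-\alpha}\}$ with $\alpha\ge0$. If $\alpha<1$, the conclusions
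of Theorems \ref{thm:determine}, \ref{thm:include} and \ref{thm:retain} hold almost
surely. If $\alpha\ge1$, each of them fails almost surely.
\end{corollary}

At $\alpha=1$, on the order of $n$ of the lowest $n\times n$ frequencies are
sampled. This is also the order of the number of pixels along an edge. Theorem
\ref{thm:threshold} and Corollary \ref{cor:power} are proved in Appendix
\ref{app:B}.

\section{The discrete model}\label{sec:discrete}
Consider the Fourier encoder with uniform sampling at ratio $\delta>0$. For odd
$n$, let $A_n$ consist of the rows of the unitary two-dimensional discrete Fourier
transform with frequencies in $\Lambda_n=\Lambda\cap(-n/2,n/2)^2$. Divide $\T$ into
$n^2$ square pixels with centers $x_i$, and let $\ub_n$ be the array of pixel
averages of $\ub$. Let $D_i$ be the periodic forward difference gradient.

\begin{theorem}\label{thm:discrete}
In this setting, the following holds almost surely. Let $\ub\in BV\cap L^\infty$,
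let $\mu_n>0$ be any sequence, and let $u_n$ solve \eqref{dtv} with $A=A_n$,
$f=A_n\ub_n$ and $\mu=\mu_n$. If $K\subset\T$ is closed and
$\Hm(K\cap J_{\ub})=0$, then for every $\eps>0$,
$$
\#\{i:\ x_i\in K,\ \|D_iu_n\|>\eps\}=o(n)
$$
as $n\to\infty$ through odd integers.
\end{theorem}

A sharp edge of fixed length and contrast occupies on the order of $n$ pixels. So
no choice of the weights produces one in $K$ at high resolution. The proof is in
Appendix \ref{app:C}.

\section{Concluding remarks}\label{sec:conclusion}
For random cosine and Fourier projections satisfying Assumption \ref{ass}, we have
determined which edges TV/L$^2$ preserves. We have also shown that $|k|^{-1}$ is
the critical power-law density.

Several questions remain. For general densities, a power of a logarithm separates
Assumption \ref{ass} from the condition in Theorem \ref{thm:threshold}(a). We do
not know whether the latter suffices for all images simultaneously. Theorem
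\ref{thm:retain} gives no rate. White noise on all of the infinitely many samples
is not covered. Theorem \ref{thm:discrete} is proved only for noise-free Fourier
data, and Gaussian encoders are not treated.

\appendix

\section{Proofs of Theorems \ref{thm:determine}, \ref{thm:include} and
\ref{thm:retain}}\label{app:A}

Fix a smooth radial function $\varphi:\R^2\to[0,1]$ with $\varphi(\xi)=1$ for
$|\xi|\le1$ and $\varphi(\xi)=0$ for $|\xi|\ge2$. Let $S_j$ be the Fourier
multiplier with symbol $\varphi(2^{-j}k)$. Put $\Delta_0=S_0$ and
$\Delta_j=S_j-S_{j-1}$ for $j\ge1$. The symbols of the $\Delta_j$ are nonnegative
and sum to one. The $S_j$ are uniformly bounded on every $L^q$, and
$$
S_{j+1}\Delta_j=\Delta_j,\qquad \|S_jw\|_{W^{1,1}}\le C2^j\|w\|_1 .
$$

Write $d_yv=v(\cdot+y)-v$, and let $X$ be the space of $v\in BV$ for which
$$
\|v\|_X=\|v\|_{BV}+\sup_{y\ne0}|y|^{-1/2}\|d_yv\|_2<\infty .
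$$
Since $\|d_yv\|_1\le|y|\TV(v)$, we have $BV\cap L^\infty\subset X$. The kernel of
$\Delta_j$ has mean zero for $j\ge1$, which gives the standard bounds
\begin{equation}\label{besov}
\|\Delta_jv\|_1\le C\min\{\|v\|_1,\,2^{-j}\|v\|_{BV}\},\qquad
\|\Delta_jv\|_2\le C2^{-j/2}\|v\|_X .
\end{equation}
Let $Z=C^0+W^{1,1}$, with the norm
$\|g\|_Z=\inf\{\|c\|_\infty+\|w\|_{W^{1,1}}:g=c+w\}$. This is a Banach space,
continuously embedded in $L^2$.

The aliasing operator $\cR$ is the multiplier with symbol
$$
r_k=1_\Lambda(k)/p(|k|)-1 .
$$
Let $\mathcal P_j$ be the space of real trigonometric polynomials with frequencies
$|k|\le2^{j+2}$. Set $\|v\|_{(j)}=\|v\|_2+2^{j/2}\|v\|_1$ and
$$
\eps_j=\sup\big\{|\langle\cR v,w\rangle|:\ v,w\in\mathcal P_j,\
\|v\|_{(j)}\le1,\ \|w\|_{(j)}\le1\big\}.
$$

Our only probabilistic input in this appendix is the following estimate of Rudelson
and Vershynin. For a Hermitian matrix $B$, let $|B|_s$ be the supremum of
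$|\langle Bx,x\rangle|$ over unit vectors with at most $s$ nonzero entries.

\begin{lemma}[{\cite{RV}; see \cite[Lemma 12.36]{FR}}]\label{lem:RV}
Let $x_1,\dots,x_N\in\mathbb C^N$ satisfy $\|x_l\|_\infty\le K$, where $N\ge2$, and
let $\sigma_l$ be independent random signs. For $1\le s\le N$,
$$
\E\Big|\sum_l\sigma_lx_lx_l^*\Big|_s\le
CK\sqrt s\,\log^2N\,\Big|\sum_lx_lx_l^*\Big|_s^{1/2}.
$$
\end{lemma}

\begin{lemma}\label{lem:rip}
Let $\eta_j=(j+1)^2(2^jp(2^{j+2}))^{-1/2}$. Then $\E\eps_j\le C(\eta_j+\eta_j^2)$.
In particular, under Assumption \ref{ass}, $\sum_j\eps_j<\infty$ almost surely.
\end{lemma}
\begin{proof}
Let $G\subset\T$ be the square grid of mesh $2^{-j-4}$, and put $N=\#G$ and
$s=2^j$. The vectors $\phi_k=N^{-1/2}(e^{2\pi ik\cdot y})_{y\in G}$ with
$|k|\le2^{j+2}$ are orthonormal. Let $B=\sum_kr_k\phi_k\phi_k^*$, summed over these
$k$.

Split the frequencies into four classes, each meeting every orbit at most once. Let
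$B'$ be the part of $B$ from one class. Then
$B'=\sum_k(x_kx_k^*-\E x_kx_k^*)$, with independent vectors
$$
x_k=\big(1_\Lambda(k)/p(|k|)\big)^{1/2}\phi_k,\qquad
\|x_k\|_\infty\le\big(Np(2^{j+2})\big)^{-1/2}.
$$
The matrix $\sum_k\E x_kx_k^*$ is an orthogonal projection. We symmetrize, add zero
vectors to reach $N$ terms, and apply Lemma \ref{lem:RV} and Jensen's inequality.
This gives $\E|B'|_{2s}\le C\eta_j(1+\E|B'|_{2s})^{1/2}$. Hence
$\E|B|_{2s}\le C(\eta_j+\eta_j^2)$.

For $v\in\mathcal P_j$ put $V=N^{-1/2}(v(y))_{y\in G}$. Then
$\phi_k^*V=\hat v(k)$ and $\|V\|_2=\|v\|_2$. Also
$\|V\|_1\le C\sqrt N\|v\|_1$, because $v=S_{j+2}v$ and the absolute values of the
kernel of $S_{j+2}$ sum to at most $CN$ over any translate of $G$. Cut $V$ into
blocks $V_l$ of $s$ entries, in order of decreasing magnitude. Then
$$
\sum\nolimits_l\|V_l\|_2\le\|V\|_2+s^{-1/2}\|V\|_1\le C\|v\|_{(j)} .
$$
Define $W$ and its blocks in the same way from $w\in\mathcal P_j$. We have
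$\langle\cR v,w\rangle=\langle BV,W\rangle$ and
$|\langle BV_l,W_{l'}\rangle|\le|B|_{2s}\|V_l\|_2\|W_{l'}\|_2$. Thus
$\eps_j\le C|B|_{2s}$.
\end{proof}

For the rest of this appendix, fix any $\Lambda$ with $\sum_j\eps_j<\infty$. The
arguments are now deterministic, and constants may depend on $\Lambda$ and $p$.

\begin{lemma}\label{lem:twosided}
For all $v\in BV$,
\begin{equation}\label{twosided}
\|Av\|^2\le C\|v\|_2^2+C\|v\|_1\|v\|_{BV},\qquad
\|v\|_2^2\le2\|Av\|^2+C\|v\|_1\|v\|_{BV}.
\end{equation}
Consequently $A:BV\to\ell^2$ is bounded, and
\begin{equation}\label{shift}
\|Ad_yv\|^2\le C|y|\,\|v\|_X^2,\qquad
\|d_yv\|_2^2\le2\|Ad_yv\|^2+C|y|\,\|v\|_{BV}^2 .
\end{equation}
\end{lemma}
\begin{proof}
For a trigonometric polynomial $v$,
$$
\|Av\|^2-\|v\|_2^2=\sum_{|i-j|\le1}\langle\cR\Delta_iv,\Delta_jv\rangle ,
$$
and both functions in each term belong to $\mathcal P_j$. Put
$\eps_j^*=\sup_{i\ge j-1}\eps_i$, which tends to zero. Then
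\begin{equation}\label{quad}
\big|\|Av\|^2-\|v\|_2^2\big|\le
C\sum\nolimits_j\eps_j^*\big(\|\Delta_jv\|_2^2+2^j\|\Delta_jv\|_1^2\big).
\end{equation}
Applying this to $S_nv$ and letting $n\to\infty$ extends it to $v\in BV$.

We have $\sum_j\|\Delta_jv\|_2^2\le\|v\|_2^2$, and \eqref{besov} gives
$\sum_j2^j\|\Delta_jv\|_1^2\le C\|v\|_1\|v\|_{BV}$. This proves the first
inequality in \eqref{twosided}. For the second, choose $j_0$ so that the
coefficient $C\eps_j^*$ in \eqref{quad} is at most $1/2$ for $j>j_0$. For
$j\le j_0$, use $\|\Delta_jv\|_2\le C\|v\|_1$. Finally, \eqref{shift} follows from
$\|d_yv\|_1\|d_yv\|_{BV}\le2|y|\|v\|_{BV}^2$.
\end{proof}

The next lemma shows that aliasing has no edges.

\begin{lemma}\label{lem:alias}
The operator $\cR$ maps $X$ boundedly into $Z$, and
\begin{equation}\label{parseval}
\langle Av,Aw\rangle=\int(v+\cR v)\,w\qquad(v\in X,\ w\in BV).
\end{equation}
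If $v_n$ is bounded in $X$ and $v_n\to0$ in $L^1$, then $\|\cR v_n\|_Z\to0$.
\end{lemma}
\begin{proof}
Put $g_j=\cR\Delta_jv$ and $a_j=\eps_j2^{j/2}\|\Delta_jv\|_{(j)}$. By
\eqref{besov}, $a_j\le C\eps_j\|v\|_X$. For every $w\in L^2$,
$$
|\langle g_j,w\rangle|=|\langle g_j,S_{j+1}w\rangle|\le
C_0a_j\big(2^{-j/2}\|w\|_2+\|w\|_1\big).
$$
If $a_j=0$, then $g_j=0$. Otherwise, let $H=\{|g_j|>2C_0a_j\}$ and take
$w=1_H\operatorname{sgn}g_j$. We obtain
$$
2C_0a_j|H|\le\int_H|g_j|\le C_0a_j\big(2^{-j/2}|H|^{1/2}+|H|\big).
$$
Hence $|H|\le2^{-j}$ and $\int_H|g_j|\le2C_0a_j2^{-j}$. Now write
$$
g_j=S_{j+1}(g_j1_{\T\setminus H})+S_{j+1}(g_j1_H).
$$
The first term is continuous and bounded by $Ca_j$. The second has $W^{1,1}$ norm
at most $Ca_j$. So $\|g_j\|_Z\le Ca_j$, and $\cR v=\sum_jg_j$ converges in $Z$.
Identity \eqref{parseval} is Parseval's formula.

For the last claim, each $a_j(v_n)$ tends to zero and is bounded by $C\eps_j$.
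Dominated convergence for the series finishes the proof.
\end{proof}

\begin{proof}
(Theorem \ref{thm:determine}) Let $h=u-\ub$. Then $Ad_yh=0$ for all $y$, so
$h\in X$ by \eqref{shift}. Since $\hat h$ vanishes on $\Lambda$, we have
$h=-\cR h\in Z$. Thus $h$ differs from a $W^{1,1}$ function by a continuous
function, and $D^jh=0$.
\end{proof}

To study minimizers we slide their level sets along lines. This requires an
elementary one-dimensional fact.

\begin{lemma}\label{lem:line}
Let $I$ be a circle or a bounded open interval. Let $\chi\in BV(I;\{0,1\})$ and
$0\le\zeta\in C_c^\infty(I)$, and put $\chi_\tau(y)=\chi(y+\tau\zeta(y))$. Let
$F=b+c$, where $b\in BV(I)$ and $c$ is bounded and has one-sided limits everywhere.
Then
\begin{equation}\label{linelimit}
\lim_{\tau\downarrow0}\frac1\tau\int_IF(\chi_{\pm\tau}-\chi)\,dy
=\pm\int_I\zeta(y)F(y\mp)\,d\chi(y),
\end{equation}
where $F(y-)$ and $F(y+)$ are the left and right limits. For $|\tau|\le\tau_0$,
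\begin{equation}\label{linebound}
\Big|\int_IF(\chi_\tau-\chi)\,dy\Big|\le
C|\tau|\big(\|b\|_{BV(I)}+\|c\|_\infty|D\chi|(I)\big).
\end{equation}
Here $C$ and $\tau_0>0$ depend only on an upper bound for $\|\zeta\|_{C^1}$.
\end{lemma}
\begin{proof}
The function $\chi$ has finitely many jumps. A jump at $y_0$ moves to
$y_0-\tau\zeta(y_0)+O(\tau^2)$. It does not move if $\zeta(y_0)=0$, and it never
moves by more than $|\tau|\|\zeta\|_\infty$. This gives \eqref{linelimit} and the
part of \eqref{linebound} involving $c$.

Let $\psi$ be the inverse of $y\mapsto y+\tau\zeta(y)$. Then
$\int b(\chi_\tau-\chi)=\int\chi\,((b\circ\psi)\psi'-b)$. Since $|\psi(y)-y|$ and
$|\psi'-1|$ are at most $C|\tau|$, this is bounded in absolute value by
$C|\tau|\|b\|_{BV(I)}$.
\end{proof}

For $z\in L^2$, we write $z\in\partial\TV(u)$ if
$\TV(w)\ge\TV(u)+\int z(w-u)$ for all $w\in BV$. By homogeneity, this implies
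$\int zw\le\TV(w)$ for all $w$, with equality for $w=u$. In particular $\int z=0$.
The coarea and layer-cake formulas then give $\Per(\{u>t\})=\int_{\{u>t\}}z$ for
almost every $t$. We call such $t$ \emph{regular}. For regular $t$,
\begin{equation}\label{levelmin}
\{u>t\}\quad\text{minimizes}\quad E\mapsto\Per(E)-\int_Ez .
\end{equation}

Part (a) of the next lemma uses a pair of opposite inner variations. This idea is
taken from \cite{Val,CL}. Here it is applied to a subgradient that need be neither
bounded nor of bounded variation.

\begin{lemma}\label{lem:subgrad}
Let $u\in BV$ and $z\in\partial\TV(u)$, with $z\in BV+C^0$. Then
\begin{enumerate}
\item[(a)] $[z][u]\ge0$ at $\Hm$-almost every point of $J_u$;
\item[(b)] $\Hm$-almost all of $J_u$ is covered by countably many $C^2$ arcs.
\end{enumerate}
\end{lemma}
\begin{proof}
Orient $J_u$ so that $[u]>0$, and fix a countable dense set of regular levels.
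Almost every point of $J_u$ lies in $\partial^*\{u>t\}$ for one of these levels,
and its normal is the inner normal of that set. So it suffices to consider one set
$E=\{u>t\}$ with $t$ regular. Let $\chi=1_E$, and let $\nu$ be the inner normal.
Write $z=b+c$ with $b\in BV$ and $c\in C^0$.

Let $e$ be a coordinate vector and $\zeta\in C^\infty(\T)$, and put
$\chi_\tau(x)=\chi(x+\tau\zeta(x)e)$. By \eqref{levelmin},
\begin{equation}\label{slide}
\int z(\chi_\tau-\chi)\le\TV(\chi_\tau)-\TV(\chi).
\end{equation}
The right-hand side is differentiable at $\tau=0$. Its derivative is minus the
first variation of $\partial^*E$ along $\zeta e$ \cite[Theorem 17.5]{Maggi}.

(a) Let $\zeta\ge0$. Add \eqref{slide} for $\tau$ and $-\tau$, divide by $\tau$,
and let $\tau\downarrow0$. The right-hand side tends to zero. On the left, apply
Lemma \ref{lem:line} on almost every line parallel to $e$. The bound
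\eqref{linebound} is integrable over the lines, so dominated convergence applies.
On almost every line, the jumps of the slices are given by the two-dimensional
traces \cite[Theorem 3.108]{AFP}. We obtain
$$
-\int_{\partial^*E}\zeta\,[z]\,|\nu\cdot e|\,d\Hm\le0 .
$$
The function $[z]=[b]$ is integrable on $\partial^*E$. Since $\zeta\ge0$ and the
coordinate vector $e$ are arbitrary, $[z]\ge0$ almost everywhere on $\partial^*E$.

(b) Let $\sigma=\Hm\llcorner\partial^*E$. Compare $E$ with $E\setminus B_r$ in
\eqref{levelmin}, where $B_r$ is a disc of radius $r<1/2$. This gives the standard
density bound
$$
\sigma(B_r)\le2\pi r+\int_{B_r}|z|\le(2\pi+\sqrt\pi\|z\|_2)\,r .
$$
By the theorem of Meyers and Ziemer \cite{MZ}, such a bound implies
$\int|w|\,d\sigma\le C\|w\|_{W^{1,1}}$ for all smooth $w$.

Now let $|\zeta|\le1$. If $\chi_\tau(x)\ne\chi(x)$, then the slice of $\chi$
through $x$ jumps within distance $|\tau|$ of $x$. So for continuous $w$,
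$$
\int|w|\,|\chi_\tau-\chi|\le
\int_{-|\tau|}^{|\tau|}\int|w(x+se)|\,d\sigma(x)\,ds .
$$
Apply this to $c$ and to mollifications of $b$, and pass to the limit. We get
$\int|z|\,|\chi_\tau-\chi|\le C|\tau|$, with $C$ independent of $\zeta$. By
\eqref{slide}, used with both signs of $\tau$, the first variation of
$\partial^*E$ along any smooth field $\Phi$ is at most $C\|\Phi\|_\infty$ in
absolute value.

Thus $\partial^*E$ with multiplicity one is an integral varifold whose first
variation is a finite measure. By Menne's theorem \cite{Menne}, an $m$-dimensional
varifold of this kind in an open subset of Euclidean space is covered, up to a null
set, by countably many $m$-dimensional $C^2$ submanifolds. Applying it locally,
with $m=1$, proves (b).
\end{proof}

\begin{proof}
(Theorem \ref{thm:include}) Since $A$ is bounded on $BV$, a minimizer satisfies
\begin{equation}\label{opt}
\TV(w)\ge\TV(u)+\mu\langle f-Au,A(w-u)\rangle\qquad(w\in BV).
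\end{equation}

We first show that $u$ is bounded; see \cite{BIM} for related results. Suppose that
$u$ is not bounded above. For large $t$, let $v_t=(u-t)_+/\TV((u-t)_+)$. Taking
$w=\min\{u,t\}$ in \eqref{opt} and using the coarea formula gives
$$
1\le\mu\langle f-Au,Av_t\rangle .
$$
The functions $v_t$ vanish outside sets whose measure tends to zero. By the
Sobolev--Poincar\'e inequality, they are bounded in $BV$ and in $L^2$, and hence
tend to zero in $L^1$. So $Av_t$ is bounded in $\ell^2$ and tends to zero in each
coordinate. It therefore tends to zero weakly, a contradiction. The same argument
bounds $u$ below.

Now $\ub-u\in X$. By \eqref{opt} and \eqref{parseval},
$$
z=\mu\big(\ub-u+\cR(\ub-u)+A^*\omega\big)\in\partial\TV(u).
$$
The last two terms belong to $Z$ by Lemma \ref{lem:alias} and the hypothesis on
$\omega$. Thus $z\in BV+C^0$ and $[z]=\mu([\ub]-[u])$. Orient $J_u$ so that
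$[u]>0$. Lemma \ref{lem:subgrad}(a) gives $0<[u]\le[\ub]$ almost everywhere on
$J_u$. Take $\theta=[u]/[\ub]$ there and $\theta=0$ elsewhere. The last assertion
of the theorem is Lemma \ref{lem:subgrad}(b).
\end{proof}

The lower bound on the contrast needs a different variation. We slide a level set
towards a curve from one side only, and discard the part that crosses the curve.

\begin{lemma}\label{lem:trace}
Let $\mu_n\to\infty$ and $\|g_n\|_Z\to0$. Let $u_n,v\in BV$ satisfy $u_n\to v$ in
$L^1$, $\TV(u_n)\le M$, and
$$
\mu_n(v+g_n-u_n)\in\partial\TV(u_n).
$$
Then on every compact $C^2$ arc, the traces $u_n^\pm$ converge to $v^\pm$ in
$\Hm$-measure.
\end{lemma}
\begin{proof}
The claim is local. Let $\gamma(s)$, $s\in I$, be a short piece $\Gamma$ of the
arc, parametrized by length, with normal $\nu(s)$ and curvature $\kappa(s)$. For
small $\rho$, the map $(s,y)\mapsto\gamma(s)+y\nu(s)$ gives $C^1$ coordinates on
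$U=I\times(-\rho,\rho)$. Put $a=1-y\kappa(s)$. We may assume that
$\frac12\le a\le2$. In these coordinates,
\begin{equation}\label{coords}
dx=a\,ds\,dy,\qquad |Dw|=|(\partial_sw,\ a\,\partial_yw)|\quad(w\in BV).
\end{equation}
Let $U^+=I\times(0,\rho)$. A superscript $+$ denotes the trace on $\Gamma$ from
$U^+$.

\emph{Step 1: a level set.} Fix $t\in\R$ and $\eps>0$. By the coarea formula, $u_n$
has a regular level $t_n\in(t,t+\eps)$ such that $\chi=\chi^{(n)}=1_{\{u_n\le t_n\}}$
satisfies $\TV(\chi)\le L:=(M+1)/\eps$. The set $\{u_n\le t_n\}$ minimizes
$E\mapsto\int_E(u_n-t_n)$. Combining this with \eqref{levelmin} for complements, we
see that it minimizes
\begin{equation}\label{submin}
E\mapsto\Per(E)+\mu_n\int_E(v+g_n-t_n).
\end{equation}

\emph{Step 2: a competitor.} Fix $r<\rho$ and $\alpha\in C_c^\infty(I;[0,1])$.
Choose $\beta\in C_c^\infty((-r,r);[0,1])$ that equals $1$ near $0$ and is
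nonincreasing on $[0,r)$. Put
$$
\zeta(s,y)=\alpha(s)\beta(y),\qquad \chi_\tau(s,y)=\chi(s,y+\tau\zeta(s,y)).
$$
For small $\tau>0$, let $\tilde\chi$ equal $\chi_\tau$ on $U^+$ and $\chi$
elsewhere. Constants below may depend on $\Gamma$, $\rho$ and $\zeta$, but not on
$n$ or $\tau$.

The map $(s,y)\mapsto(s,y+\tau\zeta)$ sends $U^+$ onto $U^+\setminus W$, where
$W=\{0<y\le\tau\alpha(s)\}$. Its differential is within $C\tau$ of the identity,
and it changes $a$ by at most $C\tau$. So \eqref{coords} gives
$$
|D\tilde\chi|(U^+)\le(1+C\tau)\,|D\chi|(U^+\setminus W).
$$
On $\Gamma$, only the upper trace changes, from $\chi(s,0+)$ to
$\chi(s,\tau\alpha(s)+)$. Since $a\ge1-C\tau$ on $W$,
$$
|D\tilde\chi|(\Gamma)-|D\chi|(\Gamma)\le|\partial_y\chi|(W)
\le(1+C\tau)\,|D\chi|(W).
$$
The two derivatives agree outside $U^+\cup\Gamma$. Hence
$\TV(\tilde\chi)\le\TV(\chi)+CL\tau$, and \eqref{submin} yields
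$$
\frac1\tau\int_{U^+}a\,(v+g_n-t_n)(\chi-\chi_\tau)\,ds\,dy\le\frac{CL}{\mu_n}.
$$

\emph{Step 3: the limit $\tau\downarrow0$.} Apply Lemma \ref{lem:line} on the lines
$s=\mathrm{const}$, with the integrand set to zero for $y<0$. By
\eqref{linebound}, the term containing $g_n$ is at most $C(1+L)\|g_n\|_Z$ in
absolute value. Put $F=a(v-t_n)$. Dominated convergence gives
$$
-\int_I\int_{(0,\rho)}\zeta\,F(s,y-)\,d\chi(s,\cdot)\,ds
\le\frac{CL}{\mu_n}+C(1+L)\|g_n\|_Z=:e_n ,
$$
and $e_n\to0$. By the product rule for $BV$ functions of one variable, on almost
every line,
$$
-\int_{(0,\rho)}\zeta\,F(y-)\,d\chi=\alpha\,(v^+-t_n)\chi^+
+\int_0^\rho\alpha\beta'F\chi\,dy+\int_{(0,\rho)}\zeta\,\chi(y+)\,dF .
$$
We have $\beta'\le0$ on $(0,\rho)$. Also $F\chi\le2|v-u_n|$, because $u_n\le t_n$
where $\chi=1$. Consequently,
$$
\int_I\alpha\,(v^+-t_n)\chi^+ds\le e_n+C\|v-u_n\|_1+m(r),
$$
where
$$
m(r)=2|\partial_yv|(I\times(0,r))
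+\|\kappa\|_\infty\int_{I\times(0,r)}(|v|+|t|+\eps)\,ds\,dy .
$$
The strips $I\times(0,r)$ decrease to the empty set, so $m(r)\to0$ as $r\to0$. Let
$n\to\infty$ and then $r\to0$. We obtain
\begin{equation}\label{traceineq}
\limsup_{n\to\infty}\int_I\alpha\,(v^+-t_n)(\chi^{(n)})^+ds\le0 .
\end{equation}

\emph{Step 4: conclusion.} The functions $|v^+-t_n|$ have a common integrable
majorant. So \eqref{traceineq} extends by approximation to the indicator $\alpha$
of $\{v^+>t+2\eps\}$. On that set, $v^+-t_n>\eps$. Moreover, $(\chi^{(n)})^+=1$
almost everywhere on $\{u_n^+<t\}$. Hence
$$
\Hm\{v^+>t+2\eps,\ u_n^+<t\}\to0 .
$$
For any $T$, the set $\{u_n^+<v^+-3\eps,\ |v^+|\le T\}$ is covered by finitely many
sets of this form, with $t\in\eps\Z$. Therefore $(v^+-u_n^+)_+\to0$ in measure.
Changing the signs of $u_n$, $v$ and $g_n$ treats $(u_n^+-v^+)_+$. Reversing $\nu$
treats the other trace.
\end{proof}

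\begin{proof}
(Theorem \ref{thm:retain}) It suffices to show that every sequence
$\mu_n\to\infty$ has a subsequence along which the limit holds. Write
$u_n=u_{\mu_n}$. Comparison with $\ub$ gives
$$
\TV(u_n)+\frac{\mu_n}2\|A(u_n-\ub)\|^2\le\TV(\ub).
$$
Since $0\in\Lambda$, the sequence is bounded in $BV$. Along a subsequence,
$u_n\to v$ in $L^1$, with $v\in BV$ and $Av=A\ub$. The limit $v$ may differ from
$\ub$, but $D^jv=D^j\ub$ by Theorem \ref{thm:determine}.

The translate $u_n(\cdot+y)$ is a minimizer for the data $A\ub(\cdot+y)$. Test each
of the two inequalities \eqref{opt} with the other minimizer, and add. This gives
$\langle Ad_y(\ub-u_n),Ad_yu_n\rangle\ge0$, so
$\|Ad_yu_n\|\le\|Ad_y\ub\|$. By \eqref{shift}, $u_n$ is bounded in $X$. By Fatou's
lemma, $v\in X$.

Lemma \ref{lem:alias} now shows that $g_n=\cR(v-u_n)$ tends to zero in $Z$. Since
$f=Av$, \eqref{opt} and \eqref{parseval} give
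$\mu_n(v+g_n-u_n)\in\partial\TV(u_n)$. By Lemma \ref{lem:trace},
$[u_n]\to[v]=[\ub]$ in measure on every compact $C^2$ arc.

By Theorem \ref{thm:include}, $D^ju_n=\theta_nD^j\ub$, where $0\le\theta_n\le1$ and
$\theta_n=0$ almost everywhere outside $J^{\rm reg}_{\ub}$. We have just shown that
$\theta_n\to1$ in $|D^j\ub|$-measure on $J^{\rm reg}_{\ub}$. Bounded convergence
finishes the proof.
\end{proof}

\section{Proofs of Theorem \ref{thm:threshold} and Corollary
\ref{cor:power}}\label{app:B}

Part (a) is an analogue, for curves and random frequencies, of Wiener's formula for
the atoms of a measure. Part (b) rests on the observation, which goes back to
Katznelson and Malliavin \cite{KM}, that sparse random sets of integers are Sidon
sets.

\begin{proof}
(Theorem \ref{thm:threshold}(a)) Fix an embedded $C^1$ arc $\Gamma$ and
$\alpha\in C_c(\Gamma)$. We claim that, almost surely,
\begin{equation}\label{claim}
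\int_\Gamma\alpha\,dm=0\quad\text{for every finite signed measure $m$ with }
\hat m|_\Lambda=0 .
\end{equation}

Let $\sigma=\alpha\,\Hm\llcorner\Gamma$ and $\psi_j=2^{-j}S_j\sigma$. The kernel of
$S_j$ is the periodization of $4^j\check\varphi(2^jx)$, where $\check\varphi$ is a
radial Schwartz function. Since $|\sigma|(B_r)\le Cr$, we have
$\|\psi_j\|_\infty\le C$. Off the support of $\sigma$, $\psi_j\to0$. At
$x\in\Gamma$, rescaling the arc about $x$ gives $\psi_j(x)\to c_0\alpha(x)$, where
$$
c_0=\int_\R\check\varphi(t,0)\,dt=\int_\R\varphi(0,t)\,dt>0 .
$$
Hence, for every finite measure $m$,
\begin{equation}\label{wiener}
\int\psi_j\,dm\to c_0\int_\Gamma\alpha\,dm .
\end{equation}

We now average over scales. Put $p_j=p(2^{j+1})$. Given $J\ge1$, let
$b_j=p_j-p_{j+1}$ for $0\le j<J$ and $b_J=p_J$. Define
$$
q(k)=\sum_{j=0}^Jb_j\varphi(2^{-j}k),\qquad
F_J=\sum_{j=0}^J2^jb_j\psi_j,\qquad T_J=\sum_{j=0}^J2^jb_j .
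$$
Then $\hat F_J=q\hat\sigma$. Only indices with $2^{j+1}>|k|$ contribute to $q(k)$,
so telescoping gives $0\le q(k)\le p(|k|)$. Summation by parts gives
$T_J\ge\frac12\sum_{j\le J}2^jp_j$, and thus $\Sigma(2^{J+2})\le2+4T_J$. By
hypothesis, there is a deterministic sequence of $J$ along which $T_J/J\to\infty$.

Let $W_J=\cR F_J$. For fixed $x$, $W_J(x)$ is a sum, over orbits, of independent
centered real variables. Each is bounded by $4|\sigma|(\T)$, because
$|r_k|q(k)\le1$. Their variances sum to at most
$$
4\sum_k\frac{q(k)^2}{p(|k|)}|\hat\sigma(k)|^2\le
4\sum_kq(k)|\hat\sigma(k)|^2=4\int F_J\,d\sigma\le CT_J .
$$
The polynomial $W_J$ has degree at most $2^{J+1}$. So $\|W_J\|_\infty$ is at most
twice the maximum of $|W_J|$ on a fixed grid of $C4^J$ points. By Bernstein's tail
inequality, a union bound and the Borel--Cantelli lemma, almost surely
$$
\|W_J\|_\infty\le C\big(\sqrt{JT_J}+J\big)\quad\text{for all large }J .
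$$

The spectrum of $F_J+W_J$ lies in $\Lambda$. If $\hat m|_\Lambda=0$, it follows
that
$$
T_J^{-1}\Big|\int F_J\,dm\Big|\le T_J^{-1}\|W_J\|_\infty\,|m|(\T)\to0
$$
along the chosen sequence. On the other hand, $T_J^{-1}\int F_J\,dm$ is a convex
combination of the numbers $\int\psi_j\,dm$. The weight of each fixed $j$ tends to
zero. Together with \eqref{wiener}, this proves \eqref{claim}.

Cover $\Hm$-almost all of $J_{\ub}$ by countably many $C^1$ arcs, and take a
countable dense family of functions $\alpha$ on each. Almost surely, \eqref{claim}
holds for all of them. Apply it to the two components of $D(u-\ub)$. This measure
vanishes on each arc, and it does not charge $\Hm$-null sets. So
$Du\llcorner J_{\ub}=D\ub\llcorner J_{\ub}=D^j\ub$.
\end{proof}

A set of integers is \emph{quasi-independent} if no nontrivial finite combination
of its elements with coefficients in $\{-1,0,1\}$ vanishes. We use three classical
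facts about Sidon sets.
\begin{itemize}
\item Finite sets and quasi-independent sets are Sidon \cite[Chapter 6]{GH}.
\item A finite union of Sidon sets is Sidon \cite{Drury}.
\item Every bounded function on a Sidon subset of $\Z$ is the restriction of the
Fourier transform of a finite measure without atoms \cite{Wells}.
\end{itemize}

\begin{proof}
(Theorem \ref{thm:threshold}(b)) Let $\Sigma(r)\le K\log r$ for $r\ge2$. By
monotonicity, $p(r)\le Kr^{-1}\log r$. Color the positive integers independently
and uniformly with $L\ge4K$ colors. Let $\Lambda'$ be the set of integers $l\ge1$
of one fixed color with $(l,0)\in\Lambda$. It contains each $l$ independently with
probability $p(l)/L$.

Call $l\in\Lambda'$ \emph{bad} if it is a combination of smaller elements of
$\Lambda'$ with coefficients in $\{-1,0,1\}$. Each coefficient pattern determines
at most one $l$. Summing over patterns, the expected number of bad elements in
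$(r,2r]$ is at most
$$
p(r)\prod_{l\le2r}\Big(1+\frac{2p(l)}L\Big)\le p(r)\,e^{2\Sigma(2r)/L}
\le\frac{K\log r}{r}\,(2r)^{1/2}.
$$
This is summable over $r=2^j$. So almost surely there are finitely many bad
elements, and removing them leaves a quasi-independent set. Taking all colors and
both signs, we see that $\Lambda_0=\{l\in\Z:(l,0)\in\Lambda\}$ is almost surely
Sidon.

Regard $u^*$ as a function on the circle. There is a measure $m$ without atoms
whose Fourier coefficients agree on $\Lambda_0$ with those of the derivative of
$u^*$. That derivative is real and odd, and $\Lambda_0$ is symmetric. So we may
replace $m$ by its real odd part. Let $w(x)=w(x_1)$ be the primitive of $m$ with
mean zero. It is continuous, even and of bounded variation. The coefficients of $w$
and $u^*$ agree on $\Lambda_0\times\{0\}$ and vanish for $k_2\ne0$. Hence
$Aw=Au^*$. This sequence lies in $\ell^2$ almost surely, because $\E\|Au^*\|^2=1$.

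Now suppose that $(1,0)\in\Lambda$. Let $z=2\pi\cos2\pi x_1$ and
$\ub=w+p(1)z/\mu$. For $u\in BV$,
\begin{equation}\label{cert}
\int zu=-\int\sin(2\pi x_1)\,d(\partial_1u)\le\TV(u),
\end{equation}
with equality for $u=u^*$. Take $f=A\ub$. The objective of \eqref{tv} at $u$, minus
its value at $u^*$, equals
$$
\Big(\TV(u)-\int zu\Big)+\frac\mu2\|A(u-u^*)\|^2\ \ge\ 0 .
$$
So $u^*$ is a minimizer. For any other minimizer $u$, both terms vanish. Equality
in \eqref{cert} forces $Du$ to be concentrated on the lines $x_1=\frac14$ and
$x_1=\frac34$. Thus $u=c_1+c_2u^*$. The samples at $(0,0)$ and $(1,0)$ give $c_1=0$
and $c_2=1$.
\end{proof}

\begin{proof}
(Corollary \ref{cor:power}) For $\alpha<1$, Assumption \ref{ass} holds. For
$\alpha\ge1$, we have $\Sigma(r)\le1+\log r$ and $p(1)=1$. The two assertions of
Theorem \ref{thm:threshold}(b) then contradict the conclusions of Theorems
\ref{thm:determine} and \ref{thm:include}. Finally, the bounded image $u^*-w$ has
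two straight edges and zero data. Its reconstruction is $0$ for every $\mu$, which
contradicts the conclusion of Theorem \ref{thm:retain}.
\end{proof}

\section{Proof of Theorem \ref{thm:discrete}}\label{app:C}

We identify arrays with functions that are constant on pixels. For $l=1,2$, let
$D^{(l)}$ be the periodic forward difference in direction $l$. The distributional
derivative of an $n\times n$ array $w$ then satisfies
$|\partial_lw|(\T)=n^{-1}\|D^{(l)}w\|_1$.

\begin{lemma}\label{lem:pixels}
Let $w_n$ be $n\times n$ arrays with $w_n\to w\in BV$ in $L^1$ and
$|\partial_lw_n|(\T)\to|\partial_lw|(\T)$. For closed $K$ and $\eps>0$,
$$
\limsup_{n\to\infty}\ \frac1n\sum_{x_i\in K,\ |(D^{(l)}w_n)_i|>\eps}
|(D^{(l)}w_n)_i|\ \le\ |D^jw|(K).
$$
\end{lemma}
\begin{proof}
Pass to a subsequence realizing the upper limit. Let $V_n(s)$ and $V(s)$ be the
variations of $w_n$ and $w$ on the line in direction $l$ with transverse coordinate
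$s$. Along a further subsequence, almost all slices converge in $L^1$, so
$\liminf V_n\ge V$ almost everywhere. Since $\int V_n\to\int V$, we get $V_n\to V$
in $L^1$. We may assume convergence almost everywhere as well. Then, on almost
every line, the variation measures of the slices converge weakly.

Let $Q_n(s)\le V_n(s)$ be the part of the sum that comes from pixels meeting the
line $s$. For almost every $s$, it has a bounded number of terms. Along any
subsequence we can extract one on which their locations converge to finitely many
points of $K$. So $\limsup Q_n(s)$ is at most the total size of the jumps of the
slice of $w$ in $K$. Apply Fatou's lemma to $V_n-Q_n$ and use the slicing theorem.
This gives $\limsup\int Q_n\le|D^jw|(K)$, as claimed.
\end{proof}

\begin{proof}
(Theorem \ref{thm:discrete}) By Lemma \ref{lem:rip}, almost surely
$\sum_j2^{j/4}\eps_j<\infty$. Fix such a $\Lambda$. The conclusion of Theorem
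\ref{thm:include} holds for it.

Pixel averaging does not increase $|\partial_l\ub|(\T)$. Hence Lemma
\ref{lem:pixels} applies to $\ub_n$, and
$$
\sum\nolimits_i\|D_iu_n\|\le\sum\nolimits_i\|D_i\ub_n\|\le Cn,\qquad
\|D^{(l)}\ub_n\|_2^2\le Cn .
$$
Passing to subsequences, we may assume that $n\mu_n\to\lambda\in[0,\infty]$.

\emph{Case $\lambda=0$.} Comparison with the zero array gives
$\sum_i\|D_iu_n\|\le\frac12\mu_nn^2\|\ub\|_\infty^2=o(n)$, which suffices.

\emph{Case $0<\lambda<\infty$.} For an array $w$, let
$c_k(w)=n^{-2}\sum_iw_ie^{-2\pi\mathrm{i}k\cdot x_i}$ for $k\in(-n/2,n/2)^2$, and
$c_k(w)=0$ otherwise. The objective of \eqref{dtv}, divided by $n$, is
\begin{equation}\label{scaled}
\frac1n\sum\nolimits_i\|D_iw\|
+\frac{n\mu_n}2\sum_{k\in\Lambda}|c_k(w-\ub_n)|^2 .
\end{equation}
The arrays $u_n$ have the same mean as $\ub$ and are bounded in $BV$. So we may
assume that $u_n\to u$ in $L^1$. Let $m_n$ be the vector measure with mass
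$n^{-1}D_iu_n$ at each $x_i$. Then $m_n\to Du$ weakly, and
$c_k(u_n-\ub_n)\to\hat u(k)-\hat{\ub}(k)$ for each $k$. Therefore the lower limits
of the two terms of \eqref{scaled} at $u_n$ are at least the corresponding terms of
$$
\mathcal F(u)=\TV(u)+\frac\lambda2\sum_{k\in\Lambda}|\hat u(k)-\hat{\ub}(k)|^2 .
$$

If arrays converge in $L^2$, then their coefficients $c_k$ converge in $\ell^2$, by
Parseval's formula. So for smooth $w$, the value of \eqref{scaled} at the array
$(w(x_i))_i$ tends to $\mathcal F(w)$. By mollification, smooth functions attain
the infimum of $\mathcal F$ in the limit. It follows that $u$ minimizes
$\mathcal F$ and that $|m_n|(\T)\to\TV(u)$.

Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP} now gives
$|\partial_lu_n|(\T)\to|\partial_lu|(\T)$ for $l=1,2$. The minimizers of
$\mathcal F$ are those of \eqref{tv} with $\mu=\lambda\delta$ and $f=A\ub$. So
$|D^ju|(K)=0$ by Theorem \ref{thm:include}. Lemma \ref{lem:pixels}, with threshold
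$\eps/2$, gives the claim.

\emph{Case $\lambda=\infty$.} On arrays of mean zero, $\delta^{-1}A_n^*A_n=I+B_n$,
where $B_n$ is the discrete multiplier with symbol $r_k$. The trigonometric
interpolant $\tilde V$ of an array $V$ satisfies
$$
\|\tilde V\|_{L^2}=n^{-1}\|V\|_2,\qquad
\|\tilde V\|_{L^1}\le Cn^{-2}\log^2n\,\|V\|_1 ,
$$
by the $L^1$ bound for the Dirichlet kernel. Also
$\langle B_nV,W\rangle=n^2\langle\cR\tilde V,\tilde W\rangle$. Choose $j$ with
$2^j\le n<2^{j+1}$. Since $\eps_j\log^4n\to0$, we have, uniformly in $V$ and $W$,
\begin{equation}\label{drip}
|\langle B_nV,W\rangle|\le o(1)\,\big(\|V\|_2+n^{-1/2}\|V\|_1\big)
\big(\|W\|_2+n^{-1/2}\|W\|_1\big).
\end{equation}

By optimality, there are subgradients $\xi_i$ of the Euclidean norm at $D_iu_n$
such that
$$
\sum\nolimits_iD_i^\top\xi_i=\mu_nA_n^*A_n(\ub_n-u_n).
$$
Put $V=D^{(l)}u_n$ and $\bar V=D^{(l)}\ub_n$. Let $\zeta:\T\to[0,1]$ be Lipschitz,
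and write $\zeta_i=\zeta(x_i)$. Apply $D^{(l)}$ to the optimality equation and pair
the result with $\zeta V$. This gives
$$
\mu_n\delta\,\langle(I+B_n)(\bar V-V),\zeta V\rangle
=\sum\nolimits_i(D^{(l)}\xi)_i\cdot D_i(\zeta V).
$$
Monotonicity of the subdifferential gives $(D^{(l)}\xi)_i\cdot D_iV\ge0$. Also
$\|\xi_i\|\le1$ and $\|V\|_1\le Cn$. By the discrete product rule, the right-hand
side is therefore at least $-C\operatorname{Lip}(\zeta)$. Using \eqref{drip}, we
obtain
$$
\langle V-\bar V,\zeta V\rangle\le
\frac{C\operatorname{Lip}(\zeta)}{\mu_n}+o(1)\,(\|V\|_2^2+n).
$$
The choice $\zeta=1$ shows that $\|V\|_2^2\le Cn$. Since $1/\mu_n=o(n)$, every
fixed $\zeta$ then gives
$$
\sum\nolimits_i\zeta_iV_i^2\le\sum\nolimits_i\zeta_i\bar V_i^2+o(n).
$$

Take $\zeta=1$ on $K$, with support in a closed neighborhood $K'$ of $K$. In the
last sum, separate the terms with $|\bar V_i|\le\eps'$ from the others, and apply
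Lemma \ref{lem:pixels} to $\ub_n$. This yields
$$
\limsup_{n\to\infty}\frac1n\sum_{x_i\in K}V_i^2\le
\eps'\,\TV(\ub)+2\|\ub\|_\infty|D^j\ub|(K').
$$
The right-hand side tends to zero as $\eps'\to0$ and $K'$ decreases to $K$. Hence
$\sum_{x_i\in K}\|D_iu_n\|^2=o(n)$, and the claim follows.
\end{proof}

\end{document}
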